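\documentclass{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\F}{\mathcal{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[The functional generalized Hill process]{A short proof of the functional law of the generalized Hill process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 60F17, 62G32. Secondary 60B10, 62E20}
\keywords{Extreme value theory; Generalized Hill process; Gaussian and non-Gaussian functional laws; Random entropy; Bracketing numbers; Asymptotic tightness.}

\begin{abstract}
Lo and Deme described the weak limits, Gaussian or not, of the process
\begin{equation*}
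T_n(f)=\sum_{j=1}^{k}f(j)\left(\log X_{n-j+1,n}-\log X_{n-j,n}\right),\qquad f\in\F,
\end{equation*}
in the space of bounded functions on a class $\F$ of weights, under either a random entropy condition or a bracketing condition. Their argument relies on two general functional central limit theorems. We give a short proof which uses neither, and which treats the two kinds of limit together. Cutting brackets into small boxes shows that the bracketing condition implies the random entropy condition. Under the latter, tightness follows from chaining for random signs and the lack of memory of the exponential law. No Lindeberg condition, Bernstein inequality or measurability assumption is involved in the tightness proof. The power weights are treated as an example.
\end{abstract}

\maketitle

\section{Introduction}

Let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics of $n$ independent copies of a random variable $X>1$ with distribution function $F$, and let the integers $k=k(n)$ satisfy
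\begin{equation*}
1\le k<n,\qquad k\to\infty,\qquad k/n\to0 .
\end{equation*}
Given a class $\F$ of functions $f:\{1,2,\dots\}\to\R_+$, the functional generalized Hill process is
\begin{equation}
T_n(f)=\sum_{j=1}^{k}f(j)\left(\log X_{n-j+1,n}-\log X_{n-j,n}\right),\qquad f\in\F. \label{Tn}
\end{equation}
Its normalized margins estimate the extreme value index. The weight $f(j)=j$ gives the estimator of Hill \cite{hill}, and the kernel estimators of Cs\"org\H{o}, Deheuvels and Mason \cite{cdm} are close relatives. The weights $j^\tau$ were studied in \cite{dioplo} for $\tau>1/2$ and in \cite{ldd} for smaller $\tau$. Lo and Deme \cite{lodeme} introduced (\ref{Tn}) and stated its limit laws in $\ell^\infty(\F)$, the space of bounded real functions on $\F$ with the supremum norm. Later papers deal with the Weibull domain \cite{flan} and with the finite-dimensional laws for powers of the spacings \cite{longom}.

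Put
\begin{equation*}
a_n(f)=\sum_{j=1}^k\frac{f(j)}{j},\qquad
\sigma_n^2(f)=\sum_{j=1}^k\frac{f(j)^2}{j^2},\qquad
c_{n,j}(f)=\frac{f(j)}{j\,\sigma_n(f)} .
\end{equation*}
As the normalization requires, $\sigma_n$ is supposed positive on $\F$ for large $n$. Then $c_n(f)=(c_{n,j}(f))_{j\le k}$ is a unit vector of the Euclidean space $(\R^k,\langle\cdot,\cdot\rangle,\|\cdot\|)$. There are two kinds of classes. The limit is non-Gaussian when
\begin{equation}
A(2,f)=\sum_{j=1}^\infty f(j)^2j^{-2}<\infty\quad\text{for all }f\in\F, \tag{K1}
\end{equation}
and it is Gaussian when, for all $f,g\in\F$,
\begin{equation}
\max_{j\le k}c_{n,j}(f)\to0\quad\text{and}\quad
\Gamma(f,g)=\lim_{n\to\infty}\langle c_n(f),c_n(g)\rangle\ \text{ exists}. \tag{K2}
\end{equation}
In \cite{lodeme} these conditions are imposed in stronger, uniform versions, called (KU1) and (KU2a--b).

The main result of \cite{lodeme} is the functional law, given there in two versions, Theorems 3 and 4. The first is derived from the random entropy central limit theorem \cite[Theorem 2.11.1]{vw}, which goes back to Gin\'e and Zinn \cite{gz} and Alexander \cite{alexander}. The second is derived from the bracketing central limit theorem \cite[Theorem 2.11.9]{vw}, which goes back to Ossiander \cite{ossiander} and to \cite{agoz}. The latter has a separate proof, by chaining with Bernstein's inequality and a truncation adapted to each link. Both theorems require a Lindeberg condition. This condition fails under (K1), where single summands are not negligible, so they do not apply as they stand to the non-Gaussian case.

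We prove both versions, for both kinds of classes, from two elementary observations.
\begin{enumerate}
\item The expected random entropy is at most $2$ plus twice the bracketing entropy at half the radius (Lemma \ref{boxes}). So the second version is a special case of the first, and chaining with brackets disappears.
\item For exponential summands, a set of increments which is small in quadratic mean is also small in the random metric, as soon as its random packing numbers are bounded in probability (Lemma \ref{colours}). This removes the Lindeberg condition, and the tightness proof does not distinguish (K1) from (K2).
\end{enumerate}
We know of no earlier statement of these two lemmas, although cutting coordinates into short intervals recalls Talagrand's chopping maps \cite{talagrand}, and random colouring is the familiar device of thinning. The other ingredients are not new. The reduction to exponential variables is that of \cite{lodeme}, carried out spacing by spacing as in \cite{longom}. Lemma \ref{chain} is the usual combination of symmetrization \cite{gz} with Dudley's chaining \cite{dudley}, and we include its proof. Apart from elementary probability, we quote only the representations of Section \ref{sec2} and the standard criterion for weak convergence in $\ell^\infty(\F)$.

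Section \ref{sec2} recalls what is needed from extreme value theory. The finite-dimensional laws are found in Section \ref{sec3} and the functional laws in Section \ref{sec4}. Section \ref{sec5} applies them to the power weights. The three lemmas are proved in Section \ref{sec6}, independently of the theorems.

\section{Some facts from Extreme Value Theory}\label{sec2}

Write $Q(u)=\log F^{-1}(1-u)$ for $0<u<1$. As in \cite{lodeme}, $F$ belongs to the Fr\'echet domain of attraction $D(\phi_{1/\gamma})$, $\gamma>0$, or to the Gumbel domain $D(\Lambda)$. The hypothesis on $F$ is phrased through the classical representations of Karamata and de Haan (see \cite{dehaan}).

\begin{theorem}\label{theo1}
If $F\in D(\phi_{1/\gamma})$, then
\begin{equation}
Q(u)=\log c_0+\log(1+p(u))-\gamma\log u+\int_u^1\frac{b(t)}{t}\,dt. \label{repF}
\end{equation}
If $F\in D(\Lambda)$, then
\begin{equation}
Q(u)=d_0-s(u)+\int_u^1\frac{s(t)}{t}\,dt,\qquad
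s(u)=c_0(1+p(u))\exp\int_u^1\frac{b(t)}{t}\,dt. \label{repG}
\end{equation}
Here $c_0>0$ and $d_0$ are constants, and $p(u)$ and $b(u)$ tend to $0$ as $u\to0$.
\end{theorem}

Only laws matter, so we take $\log X_{n-j+1,n}=Q(U_{j,n})$, where $U_{1,n}\le\dots\le U_{n,n}$ are uniform order statistics on $(0,1)$. By Malmquist's representation \cite[p.~336]{sw}, for each $n$ the variables
\begin{equation*}
E_j=j\log(U_{j+1,n}/U_{j,n}),\qquad 1\le j\le k,
\end{equation*}
are independent and standard exponential. We write
\begin{equation*}
\xi=(E_1-1,\dots,E_k-1),\qquad V_n^*(f)=\langle c_n(f),\xi\rangle .
\end{equation*}

\section{Pointwise and finite-dimensional laws of $T_n(f)$}\label{sec3}

Fix $\lambda>1$, and let $g_{1,n}$ and $g_{2,n}$ be the suprema of $|p|$ and $|b|$ on $(0,\lambda k/n]$. To treat the two domains at once, put
\begin{equation*}
(s_n,\beta_n)=
\begin{cases}
\bigl(\gamma,\ \max(g_{1,n},g_{2,n})\bigr)&\text{if }F\in D(\phi_{1/\gamma}),\\
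\bigl(s(k/n),\ \max(g_{1,n},g_{2,n}\log k)\bigr)&\text{if }F\in D(\Lambda).
\end{cases}
\end{equation*}
The hypothesis on $F$ is that, for some $\lambda>1$,
\begin{equation}
\beta_n\,\sup_{f\in\F}\ \sigma_n(f)^{-1}\sum_{j=1}^kf(j)\to0. \tag{CU}
\end{equation}
In the notation of \cite{lodeme}, this is (CU1) with (CU2) in the Fr\'echet case, and (CU3) in the Gumbel case. The normalized process is
\begin{equation*}
T_n^*(f)=\frac{T_n(f)-s_na_n(f)}{s_n\sigma_n(f)} .
\end{equation*}
In the Fr\'echet case, $(a_n(f)/\sigma_n(f))(T_n(f)/a_n(f)-\gamma)=\gamma T_n^*(f)$.

Under (K2), let $\mathbb{G}$ be the centred Gaussian process with covariance $\Gamma$. Under (K1), let
\begin{equation*}
\mathcal{L}(f)=A(2,f)^{-1/2}\sum_{j=1}^\infty\frac{f(j)}{j}(E_j-1),
\end{equation*}
where $(E_j)$ is now an infinite sequence of independent standard exponential variables and the series converges in $L^2$.

\begin{theorem}\label{theo2}
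Suppose that (CU) holds. Then
\begin{equation}
\sup_{f\in\F}|T_n^*(f)-V_n^*(f)|\to_P0. \label{approx}
\end{equation}
The finite-dimensional laws of $T_n^*$ converge to those of $\mathcal{L}$ under (K1), and to those of $\mathbb{G}$ under (K2). The covariance of $\mathcal{L}$ is again $\Gamma(f,g)=\lim\langle c_n(f),c_n(g)\rangle$, and
\begin{equation}
\EE\exp\sum_{i=1}^St_i\mathcal{L}(f_i)=\prod_{j=1}^\infty\frac{e^{-u_j}}{1-u_j},
\qquad u_j=\sum_{i=1}^S\frac{t_if_i(j)}{j\sqrt{A(2,f_i)}}, \label{mgf}
\end{equation}
whenever $u_j<1$ for all $j$.
\end{theorem}

\begin{proof}
Since $\sigma_n(f)\le\sum_{j\le k}f(j)$, condition (CU) gives $\beta_n\to0$. Both (\ref{repF}) and (\ref{repG}) have the form
\begin{equation*}
Q(u)=q(u)+\int_u^1\frac{w(t)}{t}\,dt,
\end{equation*}
with $(q,w)=(\log c_0+\log(1+p),\gamma+b)$ and $(q,w)=(d_0-s,s)$ respectively. Let $I_n=[1/(nk),\lambda k/n]$. There is a constant $K$ such that, for large $n$ and all $u,v\in I_n$,
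\begin{equation}
|q(u)-q(v)|\le K\beta_ns_n,\qquad |w(u)-s_n|\le K\beta_ns_n. \label{osc}
\end{equation}
This is immediate in the Fr\'echet case. In the Gumbel case it follows from
\begin{equation*}
|\log(s(u)/s_n)|\le4g_{1,n}+2g_{2,n}\log k\le6\beta_n,\qquad u\in I_n,
\end{equation*}
which holds once $g_{1,n}\le1/2$ and $k^2\ge\lambda$.

We have $\PP(U_{1,n}<1/(nk))\le1/k$, and Chebyshev's inequality for the binomial law gives $\PP(U_{k+1,n}>\lambda k/n)\le\lambda(\lambda-1)^{-2}/k$. So, with probability tending to one, $U_{1,n},\dots,U_{k+1,n}$ all lie in $I_n$, and then (\ref{osc}) yields
\begin{equation*}
\left|\frac{Q(U_{j,n})-Q(U_{j+1,n})}{s_n}-\frac{E_j}{j}\right|
\le K\beta_n\Bigl(1+\max_{i\le k}\frac{E_i}{i}\Bigr),\qquad 1\le j\le k.
\end{equation*}
The maximum is $O_P(1)$, its second moment being at most $2\sum i^{-2}$. Multiply by $f(j)/\sigma_n(f)$, sum over $j$ and use (CU) to obtain (\ref{approx}).

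It remains to find the finite-dimensional limits of $V_n^*$, and for this we may use the same sequence $(E_j)$ for all $n$. Under (K1), $V_n^*(f)\to\mathcal{L}(f)$ in $L^2$, which gives the limit and its covariance. The partial products in (\ref{mgf}) are the expectations of $\exp\sum_{j\le l}u_j(E_j-1)$, and they converge because $\sum u_j^2<\infty$. The same holds with $\theta u_j$ in place of $u_j$ for some $\theta>1$. Hence these exponentials are uniformly integrable, and (\ref{mgf}) follows.

Under (K2), let $x=x(n)=\sum_lt_lc_n(f_l)$ be a finite linear combination. Then $\max_j|x_j|\to0$ and $\|x\|^2\to v=\sum_{l,m}t_lt_m\Gamma(f_l,f_m)$. Therefore
\begin{equation*}
\EE e^{\mathrm{i}\langle x,\xi\rangle}=\prod_{j=1}^k\frac{e^{-\mathrm{i}x_j}}{1-\mathrm{i}x_j}
=\exp\Bigl(-\tfrac12\|x\|^2+O\bigl(\|x\|^2\max_j|x_j|\bigr)\Bigr)\to e^{-v/2},
\end{equation*}
which is the characteristic function of $(\mathbb{G}(f_l))_l$ at $(t_l)_l$.
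\end{proof}

\section{The functional law of $T_n(f)$}\label{sec4}

For $x,t\in\R^k$ and $D\subset\R^k$, write $xt=(x_jt_j)_{j\le k}$ and $xD=\{xt:t\in D\}$. Consider the random semimetric
\begin{equation*}
d_n(f,g)=\|\xi\,(c_n(f)-c_n(g))\|,
\end{equation*}
and let $N(\eps,\F,d_n)$ be the least number of closed $d_n$-balls of radius $\eps$ covering $\F$. The bracketing number $N_{[\,]}(\eps,\F,L_2^n)$ is the least number of cells in a nonrandom partition of $\F$ whose every cell $C$ satisfies
\begin{equation}
\sum_{j=1}^k\EE\,\Delta_j(C)^2\le\eps^2,\qquad\text{where }
\Delta_j(C)=|\xi_j|\sup_{f,g\in C}|c_{n,j}(f)-c_{n,j}(g)|. \label{cell}
\end{equation}
Let $\rho$ be a semimetric on $\F$. Each of the following conditions, labelled as in \cite{lodeme}, is meant for every sequence $\delta_n\downarrow0$:
\begin{gather}
\sup_{\rho(f,g)\le\delta_n}\|c_n(f)-c_n(g)\|\to0, \tag{L1}\\
\int_0^{\delta_n}\sqrt{\log N(\eps,\F,d_n)}\,d\eps\to0\quad\text{in outer probability}, \tag{L2}\\
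\int_0^{\delta_n}\sqrt{\log N_{[\,]}(\eps,\F,L_2^n)}\,d\eps\to0. \tag{L4}
\end{gather}

We shall work with packing numbers. For a bounded set $H\subset\R^k$, let $M(\eps,H)$ be the largest number of points of $H$ at mutual distances greater than $\eps$. Every point of $H$ is within $\eps$ of such a largest family. If $H$ is covered by $N$ sets of diameter at most $\eps$, then $M(\eps,H)\le N$.

Measurability is automatic. For bounded $D\subset\R^k$, the suprema over $t\in D$ of $|\langle t,x\rangle|$ and of $\|xt\|$ are continuous in $x$, and $M(\eps,xD)$ is lower semicontinuous in $(\eps,x)$. When we choose a point of $D$ satisfying a strict inequality, we take the first suitable one in a fixed dense sequence of $D$.

\begin{theorem}\label{theo3}
Let $F\in D(\Lambda)$ or $F\in D(\phi_{1/\gamma})$, and let $(\F,\rho)$ be totally bounded. Suppose that (CU), (L1) and (L2) hold. Then $T_n^*$ converges weakly in $\ell^\infty(\F)$ to a tight version of $\mathcal{L}$ under (K1), and to a tight version of $\mathbb{G}$ under (K2).
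\end{theorem}

\begin{proof}
We use the standard criterion \cite[Theorems 1.5.4 and 1.5.7]{vw}. Bounded processes $Y_n$ on a totally bounded space $(\F,\rho)$ converge weakly in $\ell^\infty(\F)$ to a tight limit if their finite-dimensional laws converge and if $\sup_{\rho(f,g)\le\delta_n}|Y_n(f)-Y_n(g)|\to_P0$ for every $\delta_n\downarrow0$.

Fix $\delta_n\downarrow0$ and let $D_n=\{c_n(f)-c_n(g):\rho(f,g)\le\delta_n\}$, a set which contains $0$. By Theorem \ref{theo2}, we only have to prove that
\begin{equation}
\sup_{t\in D_n}|\langle t,\xi\rangle|\to_P0. \label{goal}
\end{equation}
Put
\begin{equation*}
r_n=\sup_{t\in D_n}\|t\|,\qquad R_n=\sup_{t\in D_n}\|\xi t\|,\qquad
J_n(\delta)=\int_0^\delta\sqrt{\log M(\eps,\xi D_n)}\,d\eps .
\end{equation*}
By (L1), $r_n\to0$. When $f$ and $g$ range over two $d_n$-balls of radius $\eps$, the points $\xi(c_n(f)-c_n(g))$ form a set of diameter at most $4\eps$. Hence $M(4\eps,\xi D_n)\le N(\eps,\F,d_n)^2$, and (L2) gives $J_n(\theta_n)\to_P0$ for every $\theta_n\downarrow0$. It follows that
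\begin{equation}
\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \PP(J_n(\delta)>\eta)=0\qquad\text{for every }\eta>0. \label{J}
\end{equation}
Indeed, otherwise $\PP(J_{n_i}(1/i)>\eta)$ would stay away from $0$ along some $n_1<n_2<\cdots$, and we could take $\theta_{n_i}=1/i$.

Fix $\eta>0$. Since $\delta\sqrt{\log M(\eta,\xi D_n)}\le J_n(\delta)$ for $\delta\le\eta$, (\ref{J}) shows that $M(\eta,\xi D_n)=O_P(1)$. By Lemma \ref{colours}, for every integer $m\ge2$,
\begin{equation*}
\limsup_{n\to\infty}\PP(R_n>3\eta)\le\limsup_{n\to\infty}\EE\min\bigl(1,M(\eta,\xi D_n)/m\bigr).
\end{equation*}
The right side tends to $0$ as $m\to\infty$. Thus $R_n\to_P0$, and (\ref{J}) gives $J_n(R_n)\to_P0$. Now Lemma \ref{chain} yields, for large $n$,
\begin{equation*}
\PP\Bigl(\sup_{t\in D_n}|\langle t,\xi\rangle|>3\eta\Bigr)\le3\,\EE\min\bigl(1,8J_n(R_n)/\eta\bigr)\to0,
\end{equation*}
which is (\ref{goal}).
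\end{proof}

The bracketing version needs no further tightness argument.

\begin{theorem}\label{theo4}
Condition (L4) implies (L2). In particular, Theorem \ref{theo3} holds with (L4) in place of (L2).
\end{theorem}

\begin{proof}
We have $N(\eps,\F,d_n)\le M(\eps,\xi c_n(\F))$. By Fubini's theorem, Jensen's inequality and Lemma \ref{boxes},
\begin{equation*}
\EE\int_0^{\delta_n}\sqrt{\log M(\eps,\xi c_n(\F))}\,d\eps
\le\int_0^{\delta_n}\sqrt{2+2\log N_{[\,]}(\eps/2,\F,L_2^n)}\,d\eps,
\end{equation*}
and the right side tends to $0$ by (L4).
\end{proof}

\begin{remark}
Taking for $\F$ the classes $\mathcal{F}_{h,0}$ or $\mathcal{F}_h$, $h=1,2$, of \cite{lodeme} gives Theorems 3 and 4 of that paper. Its measurability condition (MES), the Riesz property and the uniformity in (KU1) and (KU2a) are not needed.

We have made explicit the condition $k\to\infty$, which is used there tacitly, and have read (L1), (L2) and (L4) as in the theorems of \cite{vw} from which they come. We have also corrected two slips in the conclusion as printed in the arXiv version. The moment generating function of $\mathcal{L}$ is (\ref{mgf}). In the Fr\'echet case the limit covariance is $\Gamma$ for $T_n^*$ and $\gamma^2\Gamma$ for $\gamma T_n^*$, and not the reverse. Both corrections are forced by the exact Pareto case, in which $T_n^*=V_n^*$.
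\end{remark}

\section{Special classes}\label{sec5}

For the weights $f_\tau(j)=j^\tau$, one derivative bound checks the entropy conditions on both sides of $\tau=1/2$. It replaces the computations of \cite[Sections 5 and 7]{lodeme}.

\begin{corollary}
Let $\F=\{f_\tau:\tau_0\le\tau\le\tau_1\}$ with $0<\tau_0<\tau_1<\infty$, and suppose that (CU) holds. If $\tau_1<1/2$, then $T_n^*$ converges weakly in $\ell^\infty(\F)$ to $\mathcal{L}$. If $\tau_0>1/2$, it converges weakly to the centred Gaussian process with covariance
\begin{equation*}
\Gamma(f_\tau,f_\nu)=\frac{\sqrt{(2\tau-1)(2\nu-1)}}{\tau+\nu-1}.
\end{equation*}
\end{corollary}

\begin{proof}
In the first case (K1) is clear. In the second, (K2) and the value of $\Gamma$ follow from $\sum_{j\le k}j^\alpha\sim k^{\alpha+1}/(\alpha+1)$, $\alpha>-1$.

Write $c_j(\tau)=c_{n,j}(f_\tau)$. Differentiation gives $c_j'=c_j(\log j-\sum_ic_i^2\log i)$. So $\|c'\|^2$ is the variance of $\log j$ under the probability weights $c_j^2$, and it is at most $\sum_jc_j^2(\log j-z)^2$ for any real $z$. If $\tau_1<1/2$, take $z=0$ and use $\sigma_n\ge1$ to get $\|c'\|^2\le\sum_{j\ge1}j^{2\tau_1-2}\log^2j<\infty$. If $\tau_0>1/2$, take $z=\log k$ to get a ratio of Riemann sums:
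\begin{equation*}
\|c'\|^2\le\frac{k^{-1}\sum_{j\le k}(j/k)^{2\tau_0-2}\log^2(j/k)}{k^{-1}\sum_{j\le k}(j/k)^{2\tau_1-2}}
\to\frac{2(2\tau_1-1)}{(2\tau_0-1)^3}.
\end{equation*}
In both cases $\|c'(\tau)\|\le K$, with $K$ independent of $n$ and $\tau$. For an interval $I\subset[\tau_0,\tau_1]$ of length $\ell$, the Cauchy--Schwarz inequality gives
\begin{equation*}
\sum_{j=1}^k\sup_{\tau,\nu\in I}|c_j(\tau)-c_j(\nu)|^2\le\ell\int_I\|c'(\tau)\|^2\,d\tau\le K^2\ell^2 .
\end{equation*}
Hence (L1) holds for the totally bounded metric $\rho(f_\tau,f_\nu)=|\tau-\nu|$, and $N_{[\,]}(\eps,\F,L_2^n)\le1+K(\tau_1-\tau_0)/\eps$. So (L4) holds and Theorem \ref{theo4} applies.
\end{proof}

\section{Technical lemmas}\label{sec6}

Here $n$ is fixed. In the first two lemmas, $D$ is a bounded nonrandom subset of $\R^k$ containing $0$, $\eta$ is a positive number, and
\begin{equation*}
r=\sup_{t\in D}\|t\|,\qquad R=\sup_{t\in D}\|\xi t\|,\qquad
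J(\delta)=\int_0^\delta\sqrt{\log M(\eps,\xi D)}\,d\eps .
\end{equation*}
We start with the classical bound.

\begin{lemma}\label{chain}
If $2r\le\eta$, then
\begin{equation*}
\PP\Bigl(\sup_{t\in D}|\langle t,\xi\rangle|>3\eta\Bigr)\le3\,\EE\min\bigl(1,8J(R)/\eta\bigr).
\end{equation*}
\end{lemma}

\begin{proof}
Let $\xi'$ be a copy of $\xi$ and let $\zeta$ be uniform on $\{-1,1\}^k$, the three vectors being independent. On the event in the statement, choose $t\in D$, depending only on $\xi$, with $|\langle t,\xi\rangle|>3\eta$. Given $\xi$, Chebyshev's inequality shows that $|\langle t,\xi'\rangle|\le\eta$ with probability at least $3/4$. Since $\xi-\xi'$ and $\zeta(\xi-\xi')$ have the same law,
\begin{align*}
\tfrac34\,\PP\Bigl(\sup_{t\in D}|\langle t,\xi\rangle|>3\eta\Bigr)
&\le\PP\Bigl(\sup_{t\in D}|\langle t,\zeta(\xi-\xi')\rangle|>2\eta\Bigr)\\
&\le2\,\PP\Bigl(\sup_{x\in\xi D}|\langle x,\zeta\rangle|>\eta\Bigr).
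\end{align*}
Now fix $\xi$ and put $H=\xi D$. By Markov's inequality, it suffices to show that $\EE_\zeta\sup_{x\in H}|\langle x,\zeta\rangle|\le8J(R)$. We may suppose that $R>0$.

For $N\ge2$ vectors $v$ of norm at most $\ell$, Jensen's inequality and the bound $\EE_\zeta e^{\theta\langle v,\zeta\rangle}\le e^{\theta^2\ell^2/2}$ give
\begin{equation*}
\EE_\zeta\max_v|\langle v,\zeta\rangle|\le\inf_{\theta>0}\Bigl(\frac{\log(2N)}{\theta}+\frac{\theta\ell^2}{2}\Bigr)\le2\ell\sqrt{\log N}.
\end{equation*}
Let $\eps_i=2^{-i}R$ and $H_0=\{0\}$. For $i\ge1$, let $H_i\subset H$ consist of $M(\eps_i,H)\ge2$ points at mutual distances greater than $\eps_i$. Link each point of $H_i$ to a point of $H_{i-1}$ within distance $\eps_{i-1}=2\eps_i$. Following the links down to $0$, we obtain
\begin{equation*}
\EE_\zeta\max_{x\in H_l}|\langle x,\zeta\rangle|\le\sum_{i=1}^l4\eps_i\sqrt{\log M(\eps_i,H)}\le8J(R).
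\end{equation*}
The supremum over $H$ exceeds the maximum over $H_l$ by at most $\eps_l\sqrt k$. Let $l\to\infty$.
\end{proof}

The next lemma controls the random radius. Keeping each exponential variable with probability $1/m$ has, in law, the effect of lowering it by at most $\log m$, which is negligible when $r$ is small. So if $\xi D$ is likely to contain one long vector, it is likely to contain many, far from each other.

\begin{lemma}\label{colours}
If $m\ge2$ is an integer and $(4+\log m)\,r\le\eta$, then
\begin{equation*}
\PP(R>3\eta)\le\EE\min\bigl(1,M(\eta,\xi D)/m\bigr)+8m^2r^2/\eta^2 .
\end{equation*}
\end{lemma}

\begin{proof}
Give the indices $j\le k$ independent colours, uniform on $\{1,\dots,m\}$ and independent of $E=(E_1,\dots,E_k)$. Let $Y^i_j=E_j$ if $j$ has colour $i$, and $Y^i_j=0$ otherwise. For $y\ge0$,
\begin{equation*}
\PP(Y_j^i>y)=e^{-y}/m=\PP(E_j-\log m>y).
\end{equation*}
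Thus $Y^i$ has the law of the vector $((E_j-\log m)_+)_{j\le k}$, whose coordinates are within $1+\log m$ of those of $\xi$. Call the colour $i$ \emph{good} if $\sup_{t\in D}\|Y^it\|>2\eta$. Since $(1+\log m)r\le\eta$, each colour is good with probability at least $\PP(R>3\eta)$. So the number $G$ of good colours satisfies
\begin{equation}
\PP(R>3\eta)\le\EE\,G/m. \label{good}
\end{equation}

Choose $t^i\in D$, depending only on $Y^i$, with $\|Y^it^i\|>2\eta$ if $i$ is good and $t^i=0$ otherwise. Let $i\ne l$. Given the colours, $Y^i$ and $t^l$ are independent, and each $Y^i_j$ has second moment at most $2$. Hence $\EE\|Y^it^l\|^2\le2r^2$. Outside an event of probability at most $8m^2r^2/\eta^2$, we therefore have $\|Y^it^l\|\le\eta/2$ for all $i\ne l$. In that case, for distinct good colours $i$ and $l$,
\begin{align*}
\|\xi(t^i-t^l)\|&\ge\|E(t^i-t^l)\|-2r\ge\|Y^i(t^i-t^l)\|-2r\\
&>2\eta-\eta/2-\eta/2=\eta,
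\end{align*}
so that $G\le M(\eta,\xi D)$. As $G\le m$ always, the lemma follows from (\ref{good}).
\end{proof}

The last lemma compares the two entropies. Its proof uses only the independence of the coordinates and the second moments in (\ref{cell}).

\begin{lemma}\label{boxes}
For every $\eps>0$,
\begin{equation*}
\EE\log M(2\eps,\xi c_n(\F))\le2+2\log N_{[\,]}(\eps,\F,L_2^n).
\end{equation*}
\end{lemma}

\begin{proof}
Take a partition of $\F$ into $N=N_{[\,]}(\eps,\F,L_2^n)$ cells satisfying (\ref{cell}). Fix a real number $m>0$, and put $h=\eps/\sqrt m$ and
\begin{equation*}
W_C=\prod_{j=1}^k\bigl(1+\Delta_j(C)^2/h^2\bigr),\qquad W=\sum_CW_C .
\end{equation*}
By independence, $\EE W_C\le\exp(\eps^2/h^2)=e^m$. Hence $\EE W\le Ne^m$.

The set $\xi c_n(C)$ lies in a box with sides $\Delta_1(C),\dots,\Delta_k(C)$. Put $y_j=\Delta_j(C)/h$ and cut the $j$-th side into $\max(1,\lceil y_j\rceil)$ equal parts, each of length at most $h\min(1,y_j)$. For all $y\ge0$,
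\begin{equation*}
\max(1,\lceil y\rceil)\le1+y^2\qquad\text{and}\qquad\min(1,y^2)\le\log_2(1+y^2).
\end{equation*}
So we obtain at most $W_C$ small boxes, each of squared diameter at most $h^2\log_2W_C$.

On the event $\{W\le16^m\}$, the set $\xi c_n(\F)$ is thus covered by at most $16^m$ boxes of diameter at most $h\sqrt{4m}=2\eps$. Writing $M=M(2\eps,\xi c_n(\F))$, we get from Markov's inequality
\begin{equation*}
\PP(M>16^m)\le\PP(W>16^m)\le N(e/16)^m\le N4^{-m}.
\end{equation*}
Since $m>0$ is arbitrary, $\PP(\log M>x)\le\min(1,Ne^{-x/2})$ for all $x>0$. The integral of this bound over $(0,\infty)$ is $2\log N+2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{alexander} Alexander, K. S. (1987). Central limit theorems for stochastic processes under random entropy conditions. \emph{Probab. Theory Related Fields} 75, 351--378.

\bibitem{agoz} Andersen, N. T., Gin\'e, E., Ossiander, M. and Zinn, J. (1988). The central limit theorem and the law of iterated logarithm for empirical processes under local conditions. \emph{Probab. Theory Related Fields} 77, 271--305.

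\bibitem{cdm} Cs\"org\H{o}, S., Deheuvels, P. and Mason, D. M. (1985). Kernel estimates of the tail index of a distribution. \emph{Ann. Statist.} 13, 1050--1077.

\bibitem{dioplo} Diop, A. and Lo, G. S. (2009). Ratio of generalized Hill's estimator and its asymptotic normality theory. \emph{Math. Methods Statist.} 18, 117--133.

\bibitem{dudley} Dudley, R. M. (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. \emph{J. Funct. Anal.} 1, 290--330.

\bibitem{flan} Fall, A. M., Lo, G. S., Adekpedjou, A. and Ndiaye, C. H. (2013). A supermartingale argument for characterizing the functional Hill process weak law for small parameters. arXiv:1306.5462.

\bibitem{gz} Gin\'e, E. and Zinn, J. (1984). Some limit theorems for empirical processes. \emph{Ann. Probab.} 12, 929--989.

\bibitem{dehaan} de Haan, L. (1970). \emph{On Regular Variation and its Application to the Weak Convergence of Sample Extremes}. Mathematical Centre Tracts 32, Amsterdam.

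\bibitem{hill} Hill, B. M. (1975). A simple general approach to inference about the tail of a distribution. \emph{Ann. Statist.} 3, 1163--1174.

\bibitem{lodeme} Lo, G. S. and Deme, E. H. (2011). A functional generalized Hill process and applications. arXiv:1111.3988. See also: A functional generalized Hill process and its uniform theory, \emph{Int. J. Stat. Probab.} 1(2) (2012), 250--268. Our numbering and comments refer to the arXiv version.

\bibitem{ldd} Lo, G. S., Deme, E. H. and Diop, A. (2011). On the generalized Hill process for small parameters and applications. arXiv:1111.4564.

\bibitem{longom} Lo, G. S. and Ngom, M. (2016). A double-indexed functional Hill process and applications. arXiv:1604.04793.

\bibitem{ossiander} Ossiander, M. (1987). A central limit theorem under metric entropy with $L_2$ bracketing. \emph{Ann. Probab.} 15, 897--919.

\bibitem{sw} Shorack, G. R. and Wellner, J. A. (1986). \emph{Empirical Processes with Applications to Statistics}. Wiley, New York.

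\bibitem{talagrand} Talagrand, M. (2014). \emph{Upper and Lower Bounds for Stochastic Processes}. Springer, Heidelberg.

\bibitem{vw} van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer, New York.

\end{thebibliography}

\end{document}
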